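\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\newcommand{\En}{\mathcal{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\polylog}{\mathrm{polylog}\,}

\begin{document}
\mainmatter

\title{Distributed Random Walks and Heat Kernel Pagerank in Cube-Root Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Walks in Cube-Root Time}
\institute{}
\maketitle

\begin{abstract}
A random walk is defined one step at a time, but a network can produce it in far
fewer rounds than it has steps. We ask how few rounds suffice in the CONGEST
model on a simple undirected graph with $n$ vertices, $m$ edges and diameter
$D$. We give an algorithm that samples the endpoint of an $\ell$-step walk, with
inverse polynomial error in total variation, in
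$(\ell\min\{D,\sqrt{\ell}\})^{1/3}n^{o(1)}$ rounds. For $\ell\le n^{O(1)}$,
every vertex can learn all of its positions in the walk at an additional cost of
$(\ell/m)n^{o(1)}$ rounds. For polynomially long walks, this improves on the
$\tilde O(\sqrt{\ell D}+D)$ bound of Das Sarma, Nanongkai, Pandurangan and
Tetali, which is optimal on multigraphs. We also prove a lower bound of
$\Omega((\ell\min\{D,\sqrt\ell\})^{1/3}/\log^2\ell)$ rounds for every diameter
bound $D\ge 8$, on simple graphs of size polynomial in $\ell$. Both bounds, with
$t$ in place of $\ell$, hold for computing personalized heat kernel pagerank
with diffusion parameter $t$ to a small constant error.
\end{abstract}

\section{Introduction}

Random walks are a basic tool of distributed graph algorithms. They are used to
sample vertices, to estimate rankings and to find sparse cuts. The obvious way
to perform a walk is to pass a token from neighbor to neighbor at one step per
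round, and for long walks this dominates the running time.

The local clustering algorithm of Chung and Simpson~\cite{CS15} is an example.
Its main step estimates a personalized heat kernel pagerank vector, which is the
endpoint distribution of a walk whose length is Poisson with mean $t$. To detect
a cluster of Cheeger ratio $\phi$ one takes $t$ of order at least $1/\phi$, so
the best clusters call for the longest walks. In~\cite{CS15} the walks are
truncated at a length depending only on the error bound. This is accurate for
small $t$, but we will see that no algorithm has a running time independent of
$t$. The underlying question is how many rounds a long walk requires.

The standard answer for an $\ell$-step walk in a network of diameter $D$ is
$\tilde\Theta(\sqrt{\ell D}+D)$~\cite{DNPT,NDP}. The lower bound, however, uses
multigraphs with very large edge multiplicities. In this paper we show that on
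simple graphs the exponent is $1/3$. When $D\le\sqrt\ell$, a walk can be sampled
in $(\ell D)^{1/3}n^{o(1)}$ rounds, and some graphs with $n=\ell^{O(1)}$ require
$\tilde\Omega((\ell D)^{1/3})$ rounds.

The exponent has a simple explanation. The algorithm of~\cite{DNPT} prepares
walks of length $\lambda$ throughout the network in about $\lambda$ rounds, and
then stitches $\ell/\lambda$ of them together in $O(D)$ rounds each. But a walk
of length $\lambda$ on a simple graph travels a distance of only
$O(\sqrt{\lambda\log n})$. We show that a sufficient supply of such walks can be
prepared in about $\sqrt\lambda$ rounds. Balancing $\sqrt\lambda$ against
$\ell D/\lambda$ gives the cube root. The main difficulty is congestion. Very
many walks are prepared at once, and we must find short routes between their
endpoints without overloading any edge.

\subsection{Related Work}

Das Sarma, Nanongkai and Pandurangan~\cite{DNP} introduced stitching and
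obtained $\tilde O(\ell^{2/3}D^{1/3})$ rounds. With Tetali~\cite{DNPT} they
improved this to $\tilde O(\sqrt{\ell D}+D)$. Distributed walks are applied to
sparse cuts and local clusters in~\cite{DMP,CS15}. Nanongkai, Das Sarma and
Pandurangan~\cite{NDP} proved a matching lower bound on multigraphs, using
multiplicities that force the walk along a prescribed path. They note that
subdividing the edges gives simple graphs. Those graphs have exponentially many
vertices, so there is no conflict with our upper bound.

The bound on the distance traveled by a walk is due to Varopoulos~\cite{Var} and
Carne~\cite{Carne}. Carne's proof approximates the $\ell$-th power of the
transition matrix by a polynomial of degree $\tilde O(\sqrt\ell)$ (see
also~\cite{SV}). Evaluating this polynomial gives the endpoint distribution in
$\tilde O(\sqrt\ell)$ rounds. It does not produce the walk itself, and it gains
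nothing from a small diameter.

Several of our ingredients come from other settings. Long walks are assembled
from stocks of shorter ones in massively parallel algorithms~\cite{LMOS,KLNT},
where any two machines communicate directly. Skipping parts of a walk by
watching it on a subset is familiar from spanning tree
sampling~\cite{KM,Schild}. Haeupler, R\"acke and Ghaffari~\cite{HRG} develop a
general theory of short routes with low congestion. We give a direct
construction for random walks. It uses expander decomposition and
routing~\cite{GKS,ChS}, an entropy inequality of the kind in~\cite{BDKY}, and
the potential function of the cut-matching game of~\cite{KKOV}. Our lower bound
combines networks in the style of~\cite{DHK,NDP}, a hidden layering similar to
the glued trees of~\cite{CCD}, and the lifting theorem of~\cite{CFK}.

\section{The Setting and the Main Results}

\subsection{Model of Computation}\label{sec:model}

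The network $G=(V,E)$ is connected, simple, undirected and unweighted. It has
$n$ vertices, $m$ edges and diameter $D$, and $d_v$ is the degree of $v$. In the
CONGEST model each edge carries $O(\log n)$ bits per round and local computation
is free. Vertices know $n$ and the IDs of their neighbors. We assume that $n$ is
large. \emph{With high probability} (w.h.p.) means with probability $1-n^{-c}$,
for any constant $c$ fixed in advance. We set
\[
 h=2^{\lceil\log^{0.85}n\rceil},\qquad \sigma=2^{\log^{0.7}n},
\]
and write $\sigma_0$ for any quantity of the form
$2^{O(\log^{2/3}n\,(\log\log n)^{1/3})}$. Thus $\sigma_0\le\sigma\le h$. Every
factor $n^{o(1)}$ in our upper bounds is at most $h^{O(1)}$.

\subsubsection{Virtual networks}
A virtual network is a multigraph $H$ whose nodes are hosted by vertices of $G$.
Each edge of $H$ has a \emph{route}, a walk in $G$ between the two hosts, stored
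as local forwarding pointers. The \emph{dilation} $d$ is the largest length of a
route. The \emph{congestion} $c$ is the largest total number of times the routes
use an edge. With random delays, a round of $H$ is simulated in
$\tilde O(c+d)$ rounds of $G$ w.h.p.~\cite{LMR}. We also use \emph{global sums}
over all nodes, which take $O(D)$ rounds on a BFS tree of $G$.

We need the following case of Theorems 1.1 and 1.2 of Chang and Saranurak.

\begin{theorem}[\cite{ChS}]\label{thm:cs}
Let $S$ be a network with $n^{O(1)}$ nodes and let $\xi\ge1/\polylog n$. In
$\sigma_0$ rounds one can deterministically delete at most a $\xi$ fraction of
the edges so that each remaining component, called a \emph{cluster}, is a single
node or has conductance at least $1/\sigma_0$. If each node of a cluster is the
source and destination of $O(\log n)$ messages within the cluster, then all of
them can be routed deterministically in $\sigma_0$ rounds.
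\end{theorem}

The routing algorithm forwards each message along a walk, so recording its
execution gives walks of length and congestion at most $\sigma_0$. A cluster has
diameter at most $\sigma_0$, so its nodes can also agree on a name or a coin
toss in $\sigma_0$ rounds.

\subsection{Random Walks and Heat Kernel Pagerank}

Let $P$ be the transition matrix of the standard random walk on $G$, and let
$v_0=s,v_1,\dots,v_\ell$ be a walk from a seed $s$. In the \emph{endpoint
problem}, $v_\ell$ must learn that it is the endpoint. In the \emph{trajectory
problem}, each vertex $v$ must learn the set $\{i:v_i=v\}$. The \emph{error} of
an algorithm is the total variation distance between its output and the correct
distribution.

The \emph{personalized heat kernel pagerank} (PHKPR) is
$\rho_{t,s}=\sum_{k\ge0}e^{-t}\frac{t^k}{k!}P^k(s,\cdot)$. As in~\cite{CS15}, a
vector $\hat\rho$ is \emph{$\epsilon$-approximate} if
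\[
 (1-\epsilon)\rho_{t,s}(v)-\epsilon\le\hat\rho(v)\le(1+\epsilon)\rho_{t,s}(v)
\]
for all $v$, and $\hat\rho(v)=0$ only if $\rho_{t,s}(v)\le\epsilon$. Each vertex
must output its own entry.

\subsection{Our Results}

Write $D_\ell=\min\{D,\sqrt\ell\}$. For $\ell\le n^{O(1)}$ we solve the
trajectory problem with error $n^{-c}$ in
\[
 \big((\ell D_\ell)^{1/3}+\ell/m\big)\,n^{o(1)}
\]
rounds (Theorem~\ref{thm:traj}). The second term is dominated by the first when
$\ell\le mD$. For the endpoint problem the second term can be dropped and $\ell$
is unrestricted (Theorem~\ref{thm:end}). For $t\ge1$ and
$\epsilon\ge n^{-O(1)}$, this gives an $\epsilon$-approximate PHKPR vector in
$\epsilon^{-2}(tD_t)^{1/3}n^{o(1)}$ rounds w.h.p.\ (Theorem~\ref{thm:phkpr}).

Conversely, let $D\ge8$ and let $\ell$ be large. There are simple graphs with
$\ell^{O(1)}$ vertices and diameter at most $D$ on which the endpoint problem
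with error $1/10$ needs $\Omega((\ell D_\ell)^{1/3}/\log^2\ell)$ rounds. The
same holds for PHKPR with $t=\ell$ and $\epsilon=1/10$
(Theorem~\ref{thm:lower}). On these graphs the upper and lower bounds agree up
to a factor $\ell^{o(1)}$. In particular, the $t$-independent guarantee stated
in~\cite{CS15} cannot hold for all $t$.

Section~\ref{sec:short} shows how to replace random walks by short routes.
Section~\ref{sec:walk} applies this recursively to obtain the algorithms, and
Section~\ref{sec:lower} proves the lower bound.

\section{Fast Distributed Shortcuts for Random Walks}\label{sec:short}

In this section we are given many random walks of at most $T$ steps, and we join
the endpoints of each by a route of length about $\sqrt T$. We can afford
$T^{O(1)}$ rounds to find the routes, since $T$ will be $n^{o(1)}$.

Let $T\ge h$ and $M\ge T^5$ be integers. A \emph{walk system} is a multigraph
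$H$ of size $n^{O(1)}$ on a node set $Z$, together with a symmetric stochastic
matrix $R$ on $Z$ that the nodes need not know. It has the following two
properties.
\begin{enumerate}
\item Each node $u$ has $M$ \emph{survey edges}, whose other ends have
distribution $R(u,\cdot)$. All survey edges are independent.
\item $H$ contains a family of edge-disjoint \emph{trails}. Their node sequences
are independent of one another and of the survey edges. Each is an $R$-walk from
a fixed node, run until a randomized stopping time that is at most $T$ w.h.p.
For each $u$, the expected total number of steps taken from $u$ is at most $M$.
\end{enumerate}
In this section, rounds, lengths and congestion are measured in $H$, and a
global sum counts as one round.

\subsubsection{Estimating the matrix}
Let $\mu(u,v)$ be the number of survey edges from $u$ to $v$ plus the number
from $v$ to $u$. The matrix $Y=\mu/(2M)$ has mean $R$. It is a sum of
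independent symmetric matrices of norm at most $1/M$, whose expected squares sum
to at most $I/M$. Put $\eta=T^{-2}$. By the matrix Bernstein
inequality~\cite{Tropp} and the Chernoff bound, w.h.p.\ $\|Y-R\|\le\eta$ and all
row sums of $Y$ lie in $[1-\eta,1+\eta]$. We condition on such survey edges.

Add a nonnegative diagonal to $Y/(1+\eta)$ to obtain a symmetric stochastic
matrix $\hat R$. Each node knows its row of $\hat R$, and
$\|\hat R-R\|=O(\eta)$. The matrices $Q=(I+R)/2$ and $\hat Q=(I+\hat R)/2$
satisfy
\begin{equation}\label{eq:Q}
 \hat Q(u,v)\le\frac{\mu(u,v)}{4M}\quad(u\ne v),\qquad
 \|\hat Q^\tau-Q^\tau\|=O(1/T)\quad(\tau\le3T).
\end{equation}
A token that moves from $u$ to $v\ne u$ will use a uniformly random survey edge
between them.

\subsubsection{Slots}
Fix a \emph{scale} $\tau\le3T$. Give each node $B=\lceil M/\tau\rceil$
\emph{slots}, and let $\Psi$ be the set of all slots. For slots $x$ at $u$ and
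$y$ at $v$, put
\[
 W(x,y)=Q^\tau(u,v)/B,\qquad \hat W(x,y)=\hat Q^\tau(u,v)/B.
\]
Both matrices are symmetric and stochastic, and $\|W-\hat W\|=O(1/T)$. We write
$\hat W(U,U')$ for the sum of the entries in $U\times U'$. Let
$r=\lceil C_0\log^2n\rceil$ for a large constant $C_0$, and let
$\delta=1/(16r^2)$.

The first lemma says that the \emph{net} flow of a $\tau$-step diffusion runs
along paths of length about $\sqrt\tau$.

\begin{lemma}\label{lem:match}
Given disjoint $U,U'\subseteq\Psi$, in $T^{O(1)}$ rounds we can find a random
matching between $U$ and $U'$ of expected size at least
$\frac12(\hat W(U,U')-\delta|U|/16)$. The matched pairs are joined by paths of
length $\tilde O(\sqrt\tau)$, which have congestion $O(\log n)$ w.h.p.
\end{lemma}

\begin{proof}
Let $p_0(u)\le B$ be the number of slots of $U$ at $u$. The nodes compute
$p_i=\hat Q^ip_0$ for $i\le\tau$ and $\psi=\sum_{i<\tau}p_i$. These rational
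numbers have $O(T\log n)$ bits, so they can be computed exactly. Define the
acyclic flow
\[
 F(u,v)=\hat Q(u,v)\max\{\psi(u)-\psi(v),0\}.
\]
Its net outflow is $(I-\hat Q)\psi=p_0-p_\tau$. Hence
\[
 f(u):=p_\tau(u)+\sum_vF(u,v)=p_0(u)+\sum_vF(v,u).
\]
Each slot of $U$ releases a token, and the tokens move independently. At $u$ a
token stops with probability $p_\tau(u)/f(u)$ and moves to $v$ with probability
$F(u,v)/f(u)$. By induction in decreasing order of $\psi$, in expectation
$F(u,v)$ tokens move from $u$ to $v$ and $p_\tau(u)$ tokens stop at $u$. Since
$0\le\psi\le\tau B\le2M$, (\ref{eq:Q}) shows that the expected load of each edge
is at most $1$. A token uses an edge at most once, so the congestion is
$O(\log n)$ w.h.p.

To bound the lengths, let $\varphi(a)=-a\ln a$ and
$\Ent(p)=\sum_u\varphi(p(u))$. Since $\varphi''(a)=-1/a$,
\[
 \varphi\Big(\frac{a+b}2\Big)-\frac{\varphi(a)+\varphi(b)}2
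 \ge\frac{(a-b)^2}{8(a+b)},
\]
where $0/0=0$. We have $p_{i+1}(u)=\sum_v\hat R(u,v)(p_i(u)+p_i(v))/2$. The
concavity of $\varphi$ and the symmetry of $\hat R$ therefore give
\[
 g_i:=\Ent(p_{i+1})-\Ent(p_i)\ge
 \frac18\sum_{u,v}\hat R(u,v)\frac{(p_i(u)-p_i(v))^2}{p_i(u)+p_i(v)}.
\]
By Cauchy--Schwarz,
$\sum_{u,v}\hat R(u,v)|p_i(u)-p_i(v)|\le4\sqrt{g_i|U|}$. Each $p_i$ has total
mass $|U|$, so $\sum_ig_i\le|U|\ln|Z|$. Thus the expected total number of moves
is
\[
 \sum_{u,v}F(u,v)\le\sum_{i<\tau}\sqrt{g_i|U|}\le|U|\sqrt{\tau\ln|Z|}.
\]
Discard every token that makes more than $16\delta^{-1}\sqrt{\tau\ln|Z|}$ moves.
In expectation at most $\delta|U|/16$ tokens are discarded.

Each remaining token picks a uniform slot at the node where it stops. Each slot
of $U'$ that receives a token is matched to the origin of one such token. Let
$\nu_y$ be the expected number of tokens received by $y$. Then $\nu_y\le1$,
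because $p_\tau\le B$, and
$\sum_{y\in U'}\nu_y\ge\hat W(U,U')-\delta|U|/16$. By independence, $y\in U'$ is
matched with probability at least $1-e^{-\nu_y}\ge\nu_y/2$.
\end{proof}

The lemma gives no control over which pairs are matched. To gain control, we
accumulate matchings until they form expanders, inside which any pairs can be
connected. Algorithm~\ref{alg:cover} does this in phases, with
$k_0=\lceil512\delta^{-1}\ln|\Psi|\rceil$.

\begin{algorithm}
\caption{DistributedCover}\label{alg:cover}
\textbf{input:} the survey edges of a walk system, a scale $\tau$\\
\textbf{output:} sets $A_1\supseteq A_2\supseteq\cdots$ of slots, each
partitioned into clusters
\begin{algorithmic}[1]
\State $A\gets\Psi$ and $S\gets$ the empty graph on $A$
\While{$A\ne\emptyset$}
 \State find clusters of $S$ by Theorem~\ref{thm:cs} with
 $\xi=\delta/(512k_0^2)$, leaving $S$ unchanged
 \State let $X(x)$ be the cluster of $x$ and $e(x)=\hat W(x,A\setminus X(x))$
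 \State each $x\in A$ estimates $e(x)$ within $\delta$, and \emph{passes} if the
 estimate is at most $2\delta$\label{line:test}
 \If{at least half of $A$ passes}\Comment{\emph{the phase ends}}
  \State record $A$, $S$ and the clusters
  \State remove the passing slots from $A$ and reset $S$ to the empty graph on $A$
 \Else
  \Repeat
   \State put each cluster in $U$ independently with probability $1/2$
   \State apply Lemma~\ref{lem:match} to $U$ and $A\setminus U$
  \Until{the matching has at least $\delta|A|/64$ pairs}
  \State add the matching to $S$
 \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phase}
W.h.p., DistributedCover has $O(\log n)$ phases, adds at most $k_0$ matchings in
each phase, and finishes in $T^{O(1)}$ rounds.
\end{lemma}

\begin{proof}
Each phase at least halves $|A|$. In line~\ref{line:test} each slot launches
$O(\delta^{-2}\log n)$ tokens. Each token takes $\tau$ steps of $\hat Q$, picks
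a uniform slot and reports back. Since $\hat Q$ is doubly stochastic, each step
has congestion $\polylog n$ w.h.p. By Hoeffding's inequality, all estimates are
accurate w.h.p.

If fewer than half of the slots pass, then $\sum_xe(x)\ge\delta|A|/2$, so
$\Ex\,\hat W(U,A\setminus U)\ge\delta|A|/8$. The matching has expected size at
least $\delta|A|/32$ and size at most $|A|$. An attempt therefore succeeds with
probability at least $\delta/64$, and $\polylog n$ attempts suffice w.h.p.

We now count the matchings in a phase. Let $N$ be a matrix indexed by $A$,
initially the identity. When a matching is added, replace the two rows of each
matched pair by their average. The sum $\Phi$ of the entropies of the rows
starts at $0$, never decreases, and is at most $|A|\ln|A|$.

Suppose $k\le k_0$ matchings have been added. Counted with multiplicity, at most
$\xi k^2|A|/2\le\delta|A|/1024$ of their edges join different clusters. Row $x$
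of $N$ is the endpoint distribution of a walk from $x$ that goes through the
matchings in reverse order, following each with probability $1/2$. Summed over
all $x$, each matching edge is crossed once in expectation. Hence
\[
 \sum_xN(x,A\setminus X(x))\le\delta|A|/1024,
\]
and at most $\delta|A|/256$ rows have more than $1/4$ of their mass outside
their own cluster.

Every pair of the next matching joins different clusters. So at least
$\delta|A|/128$ of these pairs have rows at total variation distance at least
$1/2$. By Pinsker's inequality, averaging two such rows raises $\Phi$ by at
least $1/4$. Each matching thus raises $\Phi$ by at least $\delta|A|/512$, and
there are at most $k_0$ of them.

It follows that the edges of $S$ have routes of length $\tilde O(\sqrt\tau)$ and
congestion $\polylog n$. A round of $S$ costs $T^{O(1)}$ rounds of $H$, and so
does each use of Theorem~\ref{thm:cs}.
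\end{proof}

Let $A_i$ be the set recorded in phase $i$. For a pair of slots $(x,y)$, take
the last $i$ with $x,y\in A_i$. The pair is \emph{covered} if $x$ and $y$ lie in
the same recorded cluster of phase $i$. Let $W_{\rm un}$ be the matrix $W$ with
the entries of covered pairs set to zero, and define $\hat W_{\rm un}$ likewise.

\begin{lemma}\label{lem:norm}
W.h.p., $\|W_{\rm un}\|\le1/r$.
\end{lemma}

\begin{proof}
If $x$ is removed in phase $i$ and $y\in A_i$ is outside the cluster of $x$, let
$E(x,y)=\hat W(x,y)$. Let all other entries of $E$ be zero. Then $E$ has row
sums at most $3\delta$ and column sums at most $1$, so
$\|E\|\le\sqrt{3\delta}$. Entrywise $0\le\hat W_{\rm un}\le E+E^\top$, so
$\|\hat W_{\rm un}\|\le2\sqrt{3\delta}$.

The indicator of the uncovered pairs is
\[
 \sum_i\big(\mathbf 1_{A_i\times A_i}-\mathbf 1_{A_{i+1}\times A_{i+1}}\big)
 \big(1-\mathbf 1_{\text{same cluster in phase }i}\big).
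\]
After expanding, each of the $O(\log n)$ terms is, up to sign, the indicator of
a union of disjoint diagonal blocks. Restricting a matrix to such blocks does
not increase its norm. Hence
$\|W_{\rm un}-\hat W_{\rm un}\|=O(\log n/T)$. As $T\ge h$, we get
$\|W_{\rm un}\|\le4\sqrt\delta=1/r$.
\end{proof}

Some pairs remain uncovered, for instance those on opposite sides of a
bottleneck. We deal with them by cutting the trail into shorter pieces.

\begin{theorem}\label{thm:short}
In any walk system, w.h.p.\ in $T^{O(1)}$ rounds we can join the endpoints of
every trail by a route of length at most $\sigma\sqrt T$, with total congestion
at most $\sigma$.
\end{theorem}

\begin{proof}
Insert idle steps in each trail, so that each time step is idle with probability
$1/2$. The trail becomes the initial part of a $Q$-walk, which we continue
forever for the analysis. W.h.p.\ every trail ends by time $3T$. The expected
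total number of time steps that the trails begin at a given node is at most
$2M$.

We use the scales $\tau=1,r,r^2,\dots,\tau_{\max}$, where $\tau_{\max}$ is the
largest power of $r$ not exceeding $3T$. Run DistributedCover at each scale
$\tau>1$. The results are independent of the trails, and we condition on them.

Each trail picks a uniform offset $\theta$ modulo $\tau_{\max}$. Its
\emph{$\tau$-pieces} are the time intervals $[i,i+\tau]$ with $i\ge0$ and
$i\equiv\theta\pmod\tau$. For each scale $\tau>1$ and each such time $i$, the
trail picks a uniform slot at its current node. At scale $\tau$ these slots form
a Markov chain with matrix $W$. A piece is covered if its pair of slots is. All
of this information is passed along the trails in $T^{O(1)}$ rounds.

\paragraph{Covered pieces.}
Because the offset is uniform, in expectation at most $2M/\tau\le2B$ of the
$\tau$-pieces start at a given node before their trail has ended. By the Markov
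property and the double stochasticity of $Q^\tau$, in expectation at most $2B$
of these pieces end at a given node. Up to time $3T$ a trail has $O(T)$ pieces,
and $B\ge T^4/3$. So by the Chernoff bound both counts are $O(B)$ at every node
w.h.p. Each slot is then an endpoint of $O(\log n)$ such pieces w.h.p.

For each scale and phase, use Theorem~\ref{thm:cs} to connect the two slots of
each covered piece within their cluster, for all pieces contained in the trails.
Replace the edges of $S$ by their routes. Every such $\tau$-piece gets a route
of length at most $\sigma_0\sqrt\tau$. The total congestion over all scales and
phases is at most $\sigma_0$.

\paragraph{Uncovered pieces.}
Let $\zeta$ be the number of uncovered pieces among $r$ consecutive
$\tau$-pieces. If the first slot is $x$, then by Lemma~\ref{lem:norm},
\[
 \Ex\,2^\zeta=\big((W+W_{\rm un})^r\mathbf 1\big)(x)
 \le\sqrt{|\Psi|}\,(1+1/r)^r\le e\sqrt{|\Psi|}.
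\]
So w.h.p.\ $\zeta\le C\log n$ for all such groups in all trails. The constant
$C$ does not depend on $C_0$, and we choose $C_0$ so that
$\sqrt r\ge2C\log n$.

Now route pieces recursively. A $1$-piece uses its own trail edge, or no edge if
it is idle. A covered piece uses the route found above. An uncovered
$\tau$-piece is split into $r$ pieces of scale $\tau/r$. The largest length
$\lambda(\tau)$ of the route of a $\tau$-piece satisfies $\lambda(1)\le1$ and
\[
 \lambda(\tau)\le r\sigma_0\sqrt{\tau/r}+C\log n\cdot\lambda(\tau/r).
\]
By induction, $\lambda(\tau)\le2\sigma_0\sqrt{r\tau}$. The maximal pieces
contained in a trail partition it, and there are at most $2r$ of each scale.
Their routes have total length $O(r^{3/2}\sigma_0\sqrt T)\le\sigma\sqrt T$. Each
piece is used at most once and the trails are edge-disjoint, so the congestion
is at most $\sigma_0+1\le\sigma$.
\end{proof}

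\section{Distributed Random Walk and Heat Kernel Pagerank Computation}
\label{sec:walk}

We build walks in levels. From one level to the next, the number of starting
points falls by a factor $h$ and the walks become about $h^2$ times longer. By
Theorem~\ref{thm:short}, their routes become only about $h$ times longer. We
first define the levels and bound their use, and then give the algorithm.

\subsubsection{Ports}
Give each vertex $v$ a set of $d_v$ \emph{ports}. The \emph{port walk} moves to
a uniform neighbor of the current host, and then picks a uniform port there. Its
hosts perform the standard random walk. Its matrix $R_0$ has the entry
$1/(d_ud_v)$ between ports of adjacent vertices $u$ and $v$, so it is symmetric.
For a function $f$ on ports, let $\bar f(v)$ be its average at $v$. Then
\begin{equation}\label{eq:energy}
 \En_0(f):=\langle f,(I-R_0)f\rangle
 =\sum_{uv\in E}(\bar f(u)-\bar f(v))^2+\sum_v\sum_{x\text{ at }v}(f(x)-\bar f(v))^2.
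\end{equation}

Traverse a BFS tree rooted at $s$ in depth-first order, omitting the final
return to $s$. Each vertex $v$ is visited at most $d_v$ times. List one port of
$v$ at each visit, and list its surplus ports at the first visit. This numbers
the ports $0,\dots,2m-1$, with port $0$ at $s$. The numbers are computed from
subtree sums in $O(D)$ rounds. Consecutive ports have hosts that are equal or
joined by a tree edge, and each tree edge occurs at most twice. So
(\ref{eq:energy}) and Cauchy--Schwarz give
\begin{equation}\label{eq:path}
 \sum_x(f(x+1)-f(x))^2\le6\,\En_0(f),\qquad
 (f(x)-f(y))^2\le(D+2)\,\En_0(f).
\end{equation}
The second inequality uses a shortest path between the hosts of $x$ and $y$.

\subsubsection{Segments}
Let $Z_j$ be the set of ports whose numbers are multiples of $h^j$. A
\emph{$j$-segment} from $z\in Z_j$ is a port walk from $z$ that stops with
probability $h^{-j}$ at each visit to $Z_j$ after time $0$. Let $R_j(z,\cdot)$
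be the distribution of its last port. Reversing walks shows that $R_j$ is
symmetric. Put $\En_j(f)=\langle f,(I-R_j)f\rangle$.

A $0$-segment is a single step. A $(j+1)$-segment is obtained by concatenating
independent $j$-segments, stopping with probability $1/h$ whenever one of them
ends in $Z_{j+1}$.

\begin{lemma}\label{lem:poincare}
For every $f$ on $Z_j$, we have $\sum_z(f(z+h^j)-f(z))^2\le18\,\En_j(f)$, where
the sum is over consecutive elements of $Z_j$.
\end{lemma}

\begin{proof}
Let $K=h^j$. For a port $x$, let $g(x)$ be the expected value of $f$ at the end
of a walk from $x$ that stops with probability $1/K$ at each visit to $Z_j$,
including time $0$. Off $Z_j$ we have $g=R_0g$. On $Z_j$ we have $R_0g=R_jf$,
and so
\[
 g-R_0g=(f-R_jf)/K,\qquad f-g=(1-1/K)(f-R_jf).
\]
Therefore
\[
 \En_j(f)=\sum_{Z_j}g\,(f-R_jf)+\sum_{Z_j}(f-g)(f-R_jf)
 \ge K\En_0(g)+\sum_{Z_j}(f-g)^2.
\]
By (\ref{eq:path}) and Cauchy--Schwarz,
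$\sum_z(g(z+K)-g(z))^2\le6K\En_0(g)$. Writing $f=g+(f-g)$, the sum in the lemma
is at most $18K\En_0(g)+6\sum_{Z_j}(f-g)^2$.
\end{proof}

The next two proofs use the same estimate. Let $R$ be symmetric and stochastic
on at most $2m$ points, and let $\Lambda$ be diagonal with entries in $[1/2,2]$.
The matrix $\Lambda^{1/2}R\Lambda^{1/2}$ is symmetric and nonnegative, so its
norm is its largest eigenvalue. Hence
\begin{equation}\label{eq:fk}
 \big((R\Lambda)^k\mathbf 1\big)(z)\le2\sqrt{2m}\,\gamma^k,\qquad
 \gamma=\max\{\langle f,Rf\rangle:f=\Lambda^{1/2}g,\ \|g\|=1\}.
\end{equation}

\begin{lemma}\label{lem:level}
There is $T=\Theta(h^2\log n)$ such that a $(j+1)$-segment consists of at most
$T$ $j$-segments w.h.p. If one $(j+1)$-segment is started from each port of
$Z_{j+1}$, then for each $u\in Z_j$ the expected number of $j$-segments that
they use from $u$ is $h$.
\end{lemma}

\begin{proof}
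Let $\kappa$ be the diagonal matrix on $Z_j$ with entries $1/h$ on $Z_{j+1}$ and
$0$ elsewhere. The probability of using more than $k$ segments is
$((R_j(I-\kappa))^k\mathbf 1)(z)$. Split $Z_j$ into runs of at most $h$
consecutive elements, each beginning with an element of $Z_{j+1}$. Comparing
every value of $f$ with the first value of its run, Lemma~\ref{lem:poincare}
gives
\[
 \|f\|^2\le2h\sum_{Z_{j+1}}f^2+36h^2\En_j(f)
 \le36h^2\big(\langle f,\kappa f\rangle+\En_j(f)\big).
\]
If $f=(I-\kappa)^{1/2}g$ with $\|g\|=1$, then $\|f\|^2\ge1/2$ and
\[
 \langle f,R_jf\rangle=1-\langle g,\kappa g\rangle-\En_j(f)
 \le1-\langle f,\kappa f\rangle-\En_j(f)\le1-\frac1{72h^2}.
\]
The first claim follows from (\ref{eq:fk}). The row vector $\nu$ of expected
counts is the unique solution of
$\nu=\mathbf 1_{Z_{j+1}}+\nu R_j(I-\kappa)$. The constant vector $h$ solves this
equation.
\end{proof}

\begin{lemma}\label{lem:top}
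Let $K=h^J\le2m$, and concatenate independent $J$-segments starting from port
$0$. W.h.p., the number of segments that end within the first $\ell$ steps is
$O(\ell/K^2+\log n)$, and at most $O(\ell/(Km)+(1+D/K)\log n)$ of them end at any
one port.
\end{lemma}

\begin{proof}
Suppose $Y\subseteq Z_J$ satisfies
$\sum_Yf^2\le\alpha\|f\|^2+\beta\En_0(f)$ for all $f$. Let $N_Y$ count the
segments that end in $Y$ by time $\ell$. Put $\theta=\min\{1,K/\beta\}$, and let
$\kappa$ be diagonal with entries $\theta/K$ on $Y$ and $0$ elsewhere. Then
\[
 \Ex(1+\theta)^{N_Y}=\big((R_0(I+\kappa))^\ell\mathbf 1\big)(0).
\]
If $f=(I+\kappa)^{1/2}g$ with $\|g\|=1$, then
\[
 \langle f,R_0f\rangle\le1+\langle f,\kappa f\rangle-\En_0(f)\le1+2\theta\alpha/K.
\]
By (\ref{eq:fk}) and Markov's inequality, w.h.p.\
$N_Y=O(\alpha\ell/K+(1+\beta/K)\log n)$.

If $Y$ is a single port $z$, average the inequality
$f(z)^2\le2f(y)^2+2(D+2)\En_0(f)$ over all ports $y$. This gives $\alpha=1/m$
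and $\beta=2(D+2)$.

For $Y=Z_J$, let $I_z$ be the $K$ consecutive ports starting at $z$, or the last
$K$ ports if fewer remain. Then
\[
 f(z)^2\le\frac2K\sum_{x\in I_z}f(x)^2+2K\sum_{x,x+1\in I_z}(f(x+1)-f(x))^2.
\]
Each port lies in at most two of these intervals. By (\ref{eq:path}) we may take
$\alpha=4/K$ and $\beta=24K$.
\end{proof}

We can now describe the algorithm. Let $J$ be the largest integer with
\[
 K:=h^J\le\min\{(\ell D)^{1/3},2m\}.
\]
Then $J=O(\log^{0.15}n)$, so $\sigma^J=h^{O(1)}$. For a large constant $C$, put
\[
 M_J=T^5+\Big\lceil C\Big(\frac{\ell}{Km}+\Big(1+\frac DK\Big)\log n\Big)\Big\rceil,
 \qquad M_j=4hM_{j+1}.
\]
The vertices learn $m$ from the BFS tree and use twice its depth in place of
$D$. At level $j$, each port of $Z_j$ stores $2M_j$ segments, and knows the last
port and the length of each. Half are \emph{survey} segments and half are
\emph{working} segments. The virtual network $H_j$ has node set $Z_j$ and one
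edge joining the two ends of each stored segment.

\begin{algorithm}
\caption{DistributedWalk}\label{alg:walk}
\textbf{input:} a network $G$, a seed $s$, a length $\ell$\\
\textbf{output:} at each vertex, its positions in a random walk of length $\ell$
from $s$
\begin{algorithmic}[1]
\State build a BFS tree from $s$ and number the ports
\State every port samples $2M_0$ single steps; these form $H_0$
\For{$j=0,\dots,J-1$}
 \State every port of $Z_{j+1}$ launches $2M_{j+1}$ tokens
 \For{$T$ rounds of $H_j$}
  \State each active token crosses the next unused working segment of its port
  \State if it arrives in $Z_{j+1}$, it stops with probability $1/h$
 \EndFor
 \State each token reports back along its trail; the trails are the edges of $H_{j+1}$
 \State find routes in $H_j$ for these edges by Theorem~\ref{thm:short}\label{line:short}
\EndFor
\State $z\gets0$ and $i\gets0$
\While{$i<\ell$}\label{line:stitch}
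 \State port $z$ gives start time $i$ to its next unused working $J$-segment
 \State set $z$ to the last port of that segment, add its length to $i$, and
 broadcast $(z,i)$
\EndWhile
\State for $j=J,\dots,1$, each $j$-segment with a start time retraces its trail
and gives start times to its $(j-1)$-segments\label{line:stamp}
\State each vertex outputs the times up to $\ell$ at which it is visited
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
For $\ell\le n^{O(1)}$, DistributedWalk solves the trajectory problem with error
$n^{-c}$ in $h^{O(1)}\big((\ell D)^{1/3}+D+\ell/m\big)$ rounds.
\end{lemma}

\begin{proof}
We show by induction that the stored $j$-segments can be coupled to agree w.h.p.\
with independent $j$-segments. This is clear for $j=0$.

Suppose the stored $j$-segments are independent, and extend each list of working
segments to an infinite independent list. Tokens at the same port are served in
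order of their IDs. Thus the next segment to be used is always chosen without
looking at any unused segment, and it is a fresh sample. It follows that the
tokens, run until they stop, produce independent $(j+1)$-segments that are also
independent of the survey segments.

By Lemma~\ref{lem:level}, all tokens stop within $T$ rounds w.h.p., and in
expectation they use $2hM_{j+1}=M_j/2$ segments at each port. In $T$ rounds a
token uses at most $T$ segments, and $M_j\ge T^5$. By the Chernoff bound, w.h.p.\
no port needs more than its $M_j$ working segments. This completes the
induction. It also shows that, under the coupling, $H_j$ is a walk system with
$R=R_j$ and $M=M_j$, which justifies line~\ref{line:short}.

In the same way, the loop at line~\ref{line:stitch} concatenates fresh
$J$-segments, and by Lemma~\ref{lem:top} no port runs out w.h.p. The result is a
port walk from port $0$, as required.

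For the running time, let $c_j$ and $d_j$ be the congestion and dilation of
$H_j$ in $G$. A vertex $v$ sends $2M_0d_v$ single steps to uniform neighbors, so
$d_0=1$ and w.h.p.\ $c_0=O(M_0)$. By Theorem~\ref{thm:short},
\[
 c_{j+1}\le\sigma c_j,\qquad d_{j+1}\le\sigma\sqrt T\,d_j\le\sigma^2h\,d_j.
\]
Since $M_0=4^JKM_J$, for every $j\le J$ we get
\[
 c_j+d_j\le h^{O(1)}(K+D+\ell/m).
\]
To follow the nested routes, a message carries the name of its current edge and
its position on that edge's route at each level. This takes $O(J\log n)$ bits.
So a round of $H_j$, or a global sum, costs $h^{O(1)}(K+D+\ell/m)$ rounds of
$G$. Building the levels and executing line~\ref{line:stamp} take
$JT^{O(1)}=h^{O(1)}$ such operations.

Finally, by Lemma~\ref{lem:top}, stitching takes $O(D\ell/K^2+D\log n)$ rounds.
By the choice of $J$ and since $D\le m$, we have
$D\ell/K^2\le h^2((\ell D)^{1/3}+\ell/m)$. If any of these bounds is exceeded
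the algorithm stops, and this event is counted in the error.
\end{proof}

When the diameter is large, we run the algorithm in a ball around the seed.

\begin{theorem}\label{thm:traj}
For any simple network $G$, any seed and any $\ell\le n^{O(1)}$, the trajectory
problem can be solved with error $n^{-c}$ in
$\big((\ell D_\ell)^{1/3}+\ell/m\big)n^{o(1)}$ rounds.
\end{theorem}

\begin{proof}
The Varopoulos--Carne bound~\cite{Var,Carne} states that
\[
 P^i(s,v)\le2\sqrt{d_v/d_s}\,\exp\big(-\mathrm{dist}(s,v)^2/(2i)\big).
\]
So w.h.p.\ the walk stays within distance
$\varrho=\lceil C\sqrt{\ell\log n}\rceil$ of $s$. Grow the BFS tree to depth at
most $\varrho+1$, and let $G'$ be the subgraph induced by the vertices reached.
The walks in $G$ and $G'$ can be coupled to agree w.h.p. Apply
Lemma~\ref{lem:alg} to $G'$, keeping $n$ as the bound on the size.

If $G'\ne G$, then $D_\ell=\sqrt\ell$, and $G'$ has diameter $O(\varrho)$ and at
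least $\varrho$ edges. The time is
$h^{O(1)}\sqrt\ell=h^{O(1)}(\ell D_\ell)^{1/3}$. If $G'=G$, then
$D=\tilde O(D_\ell)$, and the bound follows from
$D_\ell\le(\ell D_\ell)^{1/3}$.
\end{proof}

\begin{theorem}\label{thm:end}
For any simple network $G$, any seed and any $\ell\ge1$, the endpoint problem
can be solved with error $n^{-c}$ in $(\ell D_\ell)^{1/3}n^{o(1)}$ rounds.
\end{theorem}

\begin{proof}
The preceding proof gives this bound if $G'\ne G$, or if $G'=G$ and
$\ell\le CmD\log n$. In the remaining case we show that the walk has mixed.

The second eigenvalue of $P$ is at most $1-1/(2mD)$~\cite{Chung}. If $G$ is
bipartite, the spectrum is symmetric about $0$. Otherwise let $f$ be an
eigenfunction for the least eigenvalue $\lambda$, with $\sum_vd_vf(v)^2=1$. Pick
$v$ with $f(v)^2\ge1/(2m)$. A BFS from $v$ gives an odd closed walk through $v$,
of length at most $2D+1$, that uses each edge at most twice. The alternating sum
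of $f(a)+f(b)$ over its edges $ab$ equals $2f(v)$. By Cauchy--Schwarz,
\[
 1+\lambda=\sum_{ab\in E}(f(a)+f(b))^2\ge\frac1{m(2D+1)}.
\]

Hence for $\ell>CmD\log n$, the endpoint distribution is within $n^{-c}$ of the
distribution proportional to degree, restricted to the appropriate side if $G$
is bipartite. Using the BFS tree, we test bipartiteness and sample from this
distribution in $O(D)=\tilde O(D_\ell)$ rounds.
\end{proof}

\begin{theorem}\label{thm:phkpr}
For any simple network $G$, any seed, any $t\ge1$ and any
$n^{-O(1)}\le\epsilon<1$, an $\epsilon$-approximate PHKPR vector can be computed
w.h.p.\ in $\epsilon^{-2}(tD_t)^{1/3}n^{o(1)}$ rounds.
\end{theorem}

\begin{proof}
The seed draws $O(\epsilon^{-2}\log n)$ independent Poisson lengths with mean
$t$. W.h.p.\ all are $O(t+\log n)$. It samples an endpoint for each length by
Theorem~\ref{thm:end}, with error at most $\epsilon/4$. By Hoeffding's
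inequality, w.h.p.\ the fraction $a_v$ of walks ending at $v$ is within
$\epsilon/2$ of $\rho_{t,s}(v)$ for every $v$. Vertex $v$ outputs
$\max\{a_v-\epsilon/2,0\}$. This lies between $\rho_{t,s}(v)-\epsilon$ and
$\rho_{t,s}(v)$, which gives both conditions of the definition.
\end{proof}

\section{A Lower Bound in the CONGEST Model}\label{sec:lower}

On a simple graph of polynomial size, a walk cannot be forced along a long path.
Instead we let it diffuse across layers that the algorithm cannot see. Crossing
$b$ hidden layers takes about $b^2$ adaptive steps, for the algorithm as for the
walk. We prove this for query algorithms and then transfer it to networks.

\subsubsection{The query problem}
There are $2(2b-1)\Gamma$ \emph{names}, one of which is $s$, and each name has
four half-edges. The names are divided into layers $(c,i)$ of size $\Gamma$,
where $c\in\{0,1\}$ and $|i|<b$. We put $s$ in layer $(\beta,0)$ for a uniform
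bit $\beta$, and place the other names uniformly at random.

Each name declares a random two of its half-edges \emph{up} and the other two
\emph{down}. The up half-edges of layer $(c,i)$ are matched uniformly at random
with the down half-edges of layer $(c,i+1)$. The up half-edges of $(c,b-1)$ and
the down half-edges of $(c,1-b)$ lead to \emph{trap $c$}. The input $z$ gives,
for each half-edge, a $k$-bit pointer to its partner or trap, where
$k=O(\log(b\Gamma))$. It does not give layers or directions. The task is to find
$\beta$.

A \emph{parallel decision tree} of depth $a$ queries bits of $z$ in $a$ adaptive
batches.

\begin{lemma}\label{lem:query}
A randomized parallel decision tree of depth $a$ with $q$ queries in total finds
$\beta$ with probability at most
$\frac12+O(q^2/\Gamma)+2q\,e^{-\Omega(b^2/a)}$.
\end{lemma}

\begin{proof}
We may assume that the tree is deterministic, that $q^2\le\Gamma/100$, and that
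a query reveals a whole pointer and its reverse. Process the queries one at a
time. Call a name \emph{touched} if it is $s$ or has occurred in a processed
query or an answer. For the analysis, expose the layers of touched names and the
directions of revealed half-edges.

Consider the following ideal experiment. An untouched name that is queried gets
a uniform layer and becomes the root of a new tree. A newly queried half-edge
gets a direction drawn without replacement from those left at its name. Unless
it leads to a trap, its partner is a uniform half-edge of a uniform name that is
neither touched nor queried in the current batch. That name is placed in the
adjacent layer, and the partner gets the opposite direction.

In the real experiment at most $2q+1$ names are touched. So the layer of an
untouched name is within $O(q/\Gamma)$ of uniform in total variation. Directions
have exactly the ideal distribution. A partner belongs to a name that is
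touched, or queried in the current batch, with probability $O(q/\Gamma)$.
Otherwise it has the ideal distribution, by symmetry. Thus the two experiments
can be coupled to agree except with probability $O(q^2/\Gamma)$.

In the ideal experiment the tree rooted at $s$ gains at most one level per
batch, so its depth is at most $a$. Modify the experiment so that this tree
never meets a trap, by letting its layer indices range over all integers. The
answers seen by the algorithm are now independent of $\beta$ and of the
directions in this tree. The algorithm therefore succeeds with probability
$1/2$.

The modification matters only if some name in the tree of $s$ gets layer index
$\pm b$. Condition on the answers. Along any path from $s$, the directions
$\omega_1,\omega_2,\ldots\in\{\pm1\}$ form a Markov chain in which $\omega_1$ is
uniform and $\omega_{i+1}=\omega_i$ with probability $2/3$. So
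$\omega_1+\dots+\omega_i+\omega_i/2$ is a martingale with mean zero and
increments at most $2$. By Azuma's inequality, each of the at most $q$ names
below $s$ has index $\pm b$ with probability at most $2e^{-\Omega(b^2/a)}$.
\end{proof}

We use Theorem 5.1 of Chattopadhyay, Filmus, Koroth, Meir and Pitassi for the
inner product gadget. For $x,y\in(\{0,1\}^g)^N$, let $z(x,y)\in\{0,1\}^N$ have
the bits $\langle x_i,y_i\rangle\bmod2$.

\begin{theorem}[\cite{CFK}]\label{thm:lift}
Let $g=\lceil C\log N\rceil$ for a sufficiently large absolute constant $C$.
Suppose a public-coin protocol, in which Alice holds $x$ and Bob holds $y$, uses
$a$ rounds and $\Sigma\le2gN$ bits. Then there is a randomized parallel decision
tree of depth $a$ with $O(\Sigma/g+1)$ queries whose output on each $z$ is
within total variation distance $o(1)$, as $N\to\infty$, of the transcript on a
uniform pair $(x,y)$ with $z(x,y)=z$.
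\end{theorem}

\subsubsection{The skeleton}
Let $N$ be the number of bits of $z$, and let $L$ be a multiple of an integer
$\Delta\ge1$. From $x$ and $y$ we build a \emph{skeleton} graph whose vertices
lie in columns $0,\dots,L$. A \emph{wire} is a path with one vertex in each
column.

Column $0$ contains the names and the two traps. For each half-edge $e$, it also
contains a vertex $(e,\pi)$ for each binary string $\pi$ of length at most $k$.
The vertex with empty $\pi$ is identified with the name that owns $e$. For
$e\ne e'$, join $(e,\text{pointer to }e')$ to $(e',\text{pointer to }e)$. Join
$(e,\text{pointer to trap }c)$ to trap $c$.

Each $(e,\pi)$ with $|\pi|<k$ has its own \emph{switch}. Let $z_i$ be bit
$|\pi|+1$ of the pointer of $e$. For each $u\in\{0,1\}^g$, the switch has an
outgoing wire $u$ and two return wires $(u,0)$ and $(u,1)$. The remaining edges
depend on the inputs.
\begin{itemize}
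\item In column $0$, join $(e,\pi)$ to outgoing wire $x_i$. For $c=0,1$, join
return wire $(x_i,c)$ to $(e,\pi c)$.
\item In column $L$, join each outgoing wire $u$ to return wire
$(u,\langle u,y_i\rangle\bmod2)$.
\end{itemize}
The switch connects $(e,\pi)$ to $(e,\pi z_i)$ by a path of $2L+3$ edges with no
branches. So if $z=z(x,y)$ is an instance of the query problem, each matched
pair of half-edges becomes an unbranched path of length $2k(2L+3)+1$ between the
two names. Each pointer to a trap becomes an unbranched path of length
$k(2L+3)+1$.

\subsubsection{The network}
Replace each skeleton edge by $200\ell$ internally disjoint paths of length two.
Put each midpoint in the lower of the columns of its two neighbors. In each
column whose index is a multiple of $\Delta$, add a \emph{hub} adjacent to all
skeleton vertices of that column. Join each hub to a common \emph{center} by a
path of $\Delta$ edges, called a \emph{spoke}. Finally, give each trap $200\ell$
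times as many pendant leaves as it has other neighbors, all in column $0$.

The resulting graph $G(x,y)$ is simple and connected, and its vertex set does
not depend on $x$ and $y$. Every vertex is within distance $2\Delta+2$ of the
center, so the diameter is at most $8\Delta$.

\begin{lemma}\label{lem:trap}
Let $z(x,y)$ be an instance with answer $\beta$. Suppose $\ell$ is large and
$bkL\le c_1\sqrt\ell$ for a small absolute constant $c_1$. With probability at
least $0.97$, the walk from $s$ in $G(x,y)$ is at trap $\beta$ or one of its
leaves at all times in $[\ell/2,2\ell]$. Moreover, $\rho_{\ell,s}$ is at least
$0.45$ at trap $\beta$ and at most $0.04$ at the other trap.
\end{lemma}

\begin{proof}
The walk moves from a skeleton vertex to a hub within $2\ell$ steps with
probability at most $0.01$. Until it does so or reaches a trap, every two steps
make one step of the lazy walk on the skeleton. Each name has two paths leading
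up and two leading down. So the signed distance from layer $0$ performs a lazy
simple random walk until it reaches trap $\beta$, at distance $O(bkL)$. This
takes expected time $O((bkL)^2)$, and hence time at most $\ell/2$ with
probability at least $0.99$.

The walk then escapes from the trap and its leaves by time $2\ell$ with
probability at most $0.01$. Until it escapes, it is at the trap at all even
times. A Poisson variable with mean $\ell$ lies in $[\ell/2,2\ell]$ with
probability $1-o(1)$ and is even with probability at least $1/2$. The bounds on
$\rho_{\ell,s}$ follow.
\end{proof}

\begin{lemma}\label{lem:sim}
Suppose an algorithm runs on $G(x,y)$ for fewer than $L/2$ rounds. Then Alice
can compute the outputs of all vertices in column $0$ by a public-coin protocol
with at most $L/\Delta+2$ rounds and $O(L^2\log n)$ bits.
\end{lemma}

\begin{proof}
Treat all random bits as public. The initial states in column $0$ depend only on
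$x$, those in column $L$ only on $y$, and all others on neither. Apart from the
spokes, edges join equal or adjacent columns.

After $i$ rounds, Alice maintains the states of the columns below $L-i$, and Bob
maintains those of the columns above $i$. Each also maintains the interiors of
the spokes attached to these columns. To advance one round, a player needs only
the messages sent by the center.

Every $\Delta$ rounds the players exchange the messages that the hubs have sent
into their spokes. Alice reports on the columns up to $L/2$ and Bob on the rest,
which is possible because $i<L/2$. A spoke has $\Delta$ edges, so these reports
determine the messages of the center for the next $\Delta$ rounds. There are at
most $\lceil L/(2\Delta)\rceil$ exchanges, and each of the $L/\Delta+1$ hubs
contributes $O(\log n)$ bits per simulated round.
\end{proof}

\begin{theorem}\label{thm:lower}
For every sufficiently large $\ell$ and every $D\ge8$, there is a family of
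simple graphs with $\ell^{O(1)}$ vertices and diameter at most $D$ on which each
of the following tasks requires $\Omega\big((\ell D_\ell)^{1/3}/\log^2\ell\big)$
rounds in the CONGEST model:
\begin{enumerate}
\item solving the endpoint problem, or the trajectory problem, with error at
most $1/10$;
\item computing a $\frac1{10}$-approximate PHKPR vector for $t=\ell$ with
probability at least $9/10$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta=\lfloor\min\{D/8,\sqrt\ell/\log^2\ell\}\rfloor$. Let $L$ be the
largest multiple of $\Delta$ that is at most $c_2(\ell\Delta)^{1/3}/\log\ell$.
Put
\[
 b=\big\lceil C_2\sqrt{(L/\Delta)\log\ell}\,\big\rceil,\qquad\Gamma=\ell^7.
\]
Here $C_2$ is a large constant, and $c_2$ is then chosen small. Since
$(\ell\Delta)^{1/3}\ge\Delta\log^{4/3}\ell$, for large $\ell$ we have
$L\ge\Delta$ and $L=\Omega((\ell D_\ell)^{1/3}/\log^2\ell)$. Both $k$ and $g$
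are $O(\log\ell)$, so $G(x,y)$ has $\ell^{O(1)}$ vertices. Also
\[
 (bkL)^2=O(C_2^2L^3\log^3\ell/\Delta)=O(C_2^2c_2^3\,\ell),
\]
so Lemma~\ref{lem:trap} applies. The family consists of all $G(x,y)$ for which
$z(x,y)$ is an instance of the query problem.

Suppose an algorithm performs one of the tasks in fewer than $L/2$ rounds. By
Lemma~\ref{lem:sim}, Alice learns the outputs of the traps and their leaves. For
the first task she announces the trap at which, or at one of whose leaves, the
walk ends. For the second she announces the trap with the larger estimate. A
valid estimate is at least $0.9\cdot0.45-0.1>0.3$ at trap $\beta$ and at most
$0.044$ at the other trap. In either case she announces $\beta$ with probability
at least $0.87$.

This protocol has $a\le4L/\Delta$ rounds and $O(L^2\log\ell)\le2gN$ bits. By
Theorem~\ref{thm:lift}, a parallel decision tree of depth $a$ with $q\le\ell^3$
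queries finds $\beta$ with probability at least $0.87-o(1)$. But
$q^2/\Gamma\le1/\ell$ and $b^2/a\ge(C_2^2/4)\log\ell$. So for large $C_2$,
Lemma~\ref{lem:query} bounds this probability by $1/2+o(1)$, a contradiction.
\end{proof}

\end{document}
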